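# Transforming observational data into a randomized trial: the exact exchange rate for identifiable causal effects of continuous interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability says that the observational distribution determines a causal effect. It does not say whether observational data can replace experimental data, or how much of them is needed. We answer both questions for every identifiable effect in a semi-Markovian model with positive Hölder mechanisms and continuous or discrete variables. If the smoothness $\beta$ exceeds half of a local dimension $d$, then $n$ observational records can be transformed into $cn$ records whose joint law converges in total variation to that of a randomized trial. Every learning algorithm then behaves as it would on the trial. The best constant $c$ is exactly the reciprocal of the largest ratio of experimental to observational Fisher information. For $\beta<d/2$, one can still produce $o(n^{2\beta/d})$ trial records. Neither the threshold nor this order can be improved in general.

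## 1 Introduction

A causal effect is the distribution that results when the mechanisms of some variables are replaced by an intervention [Pearl 1995]. With unobserved variables, the observational distribution may fail to determine it. Complete graphical criteria tell when it is determined [Tian and Pearl 2002; Shpitser and Pearl 2006a, 2006b].

Estimation usually proceeds one target at a time. There are debiased estimators for identifiable effects of discrete treatments [Jung et al. 2021; Bhattacharya et al. 2022], and efficient ones on arbitrary graphs with finite state spaces [Wei 2026]. For continuous treatments there are dose-response estimators under covariate adjustment [Kennedy et al. 2017; Bonvini and Kennedy 2022]. A new target or a new learning algorithm needs a new analysis.

Kitazawa [2022] set a broader goal: transform the data once, whenever the effect is identifiable, so that any learning algorithm can be applied afterwards. The transformation proposed there takes successive regression residuals. Its proof treats mean independence as independence, and the conclusion fails in general. In that paper's simulation, $Z$ is uniform, $X=\sin Z+\varepsilon_X$ and $Y=XZ+\varepsilon_Y$. With exact regressions the method returns $z\sin z+(x-\sin z)/2$. This equals the true curve $xz$ only at $z=1/2$, the value that was plotted.

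The closest rigorous result is due to Thams et al. [2023]. They resample $o(\sqrt n)$ records, with known or sufficiently well estimated weights, so that tests designed for a shifted distribution remain valid. They also give a rejection sampler for known bounded weights. Fitted generative models can sample any identifiable effect approximately [Rahman et al. 2024], but the fitting error becomes detectable when many records are drawn.

In this paper we show that the goal can be reached, and we determine its cost. Theorem 1 transforms $n$ observational records into a trial of size proportional to $n$, for every identifiable effect, with the optimal constant. No weights are assumed known. The smoothness required depends on local sets in the graph, not on the total number of variables. Theorem 2 gives the sharp worst-case trial size below this smoothness.

Our criterion is the deficiency of Le Cam [1964], which also underlies sample amplification [Axelrod et al. 2022]. Localizing at a pilot estimate and passing through a Gaussian experiment are ideas from asymptotic equivalence [Nussbaum 1996; Reiß 2008; Jirak et al. 2026]. The comparison of Gaussian experiments is that of Hansen and Torgersen [1974]. Our rejection steps are approximate Bernoulli factories [Keane and O'Brien 1994]. To handle unobserved variables we adapt finite-state constructions of Evans [2018] and Evans and Richardson [2019].

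Section 2 fixes notation. Section 3 states the theorems and describes the transformation. Section 4 discusses examples and limitations, and Section 5 concludes. The proofs are in the appendix.

## 2 Notation and Definitions

The observed variables are $V_1,\dots,V_N$, and we identify them with their indices $\mathbf V=\{1,\dots,N\}$. Each domain $\mathcal X_i$ is $[0,1]$ or a finite set with at least two elements. We write $\mathcal X_A=\prod_{i\in A}\mathcal X_i$. Densities are taken with respect to uniform probability measures. The operator $I_i$ integrates out $v_i$. For a set $A$, $f_A$ denotes the marginal of $f$ on $\mathcal X_A$. The norm of $L^2(f)$ is $\|\cdot\|_f$.

For $\beta>0$ put $s=\lceil\beta\rceil-1$. The $C^\beta$ norm is the maximum of the uniform norms of the derivatives of order $0,\dots,s$ and the $(\beta-s)$-Hölder constants of those of order $s$. Derivatives and Hölder constants refer to the continuous coordinates.

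The graph $G$ has arrows from smaller to larger indices, and bidirected edges. Each bidirected edge $e$ carries an unobserved variable $U_e$. These are independent and have arbitrary domains. Variable $i$ has a conditional density $\varphi_i(v_i\mid v_{Pa(i)},u)$, which involves only the $u_e$ on edges at $i$. For $L>1$, let $\mathcal P(\beta,L)$ be the set of observational densities $p=E_U\prod_i\varphi_i$ for which
$$\varphi_i\ge 1/L,\qquad \|\varphi_i(\cdot\mid\cdot,u)\|_{C^\beta}\le L\qquad\text{for all }i,u.$$

Fix disjoint sets $\mathbf X,\mathbf Y,\mathbf Z\subset\mathbf V$ such that $P(\mathbf y\mid do(\mathbf x),\mathbf z)$ is identifiable in $G$, in the sense of Shpitser and Pearl [2006b]. The *trial density* is
$$q(\mathbf x,\mathbf y,\mathbf z)=P(\mathbf y\mid do(\mathbf x),\mathbf z)\;p(\mathbf z)\prod_{i\in\mathbf X}\pi_i(x_i).\tag{1}$$
The design densities $\pi_i$ are either fixed positive $C^\beta$ densities or the observational marginals $p(x_i)$. The second choice gives the target distribution of Kitazawa [2022]. If $\mathbf Z$ contains no descendant of $\mathbf X$, then $q$ is the law of one record of a randomized trial. The set $\mathbf Z$ may be empty. By identifiability, $q$ is a function of $p$.

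A *C-component* of a vertex set is a connected component of the bidirected graph induced on it. Let $D_i$ be the C-component of $i$ in $\{1,\dots,i\}$, and put $F_i=D_i\cup Pa(D_i)$. Then [Tian and Pearl 2002]
$$p=\prod_i p(v_i\mid v_{F_i\setminus i}).\tag{2}$$
Fix also an ordering of the recorded variables and a factorization $q=\prod_jq(v_j\mid v_{F'_j\setminus j})$ that holds in all models. Here $F'_j$ consists of $j$ and some of its predecessors. The chain rule always provides such a factorization.

The *local dimension* $d$ is the largest number of continuous variables in any $F_i$ or $F_j'$. We set $d=1$ if there are none. If $\mathbf Z=\emptyset$ and all variables are recorded, one can take $F'_j\subset F_j$.

## 3 Main Theorem

### 3.1 Data that can be used in place of a trial

**Definition 1 (transformation error).** For $\mathcal P\subset\mathcal P(\beta,L)$, let
$$\Delta(n,m;\mathcal P)=\inf_T\sup_{p\in\mathcal P}\mathrm{TV}\big(Tp^{\otimes n},\,q^{\otimes m}\big).$$
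The infimum is over randomized maps from $n$ observational records to $m$ trial records.

Suppose $\Delta\to0$. Then even someone who knows the true model cannot distinguish the output from a real trial. Error probabilities, coverage probabilities and bounded risks carry over for all algorithms at once.

Call a bounded function $g$ a *score* at $p$ if there are densities $p_t$, all in some $\mathcal P(\beta,L')$, such that $p_t=p(1+tg)+O(t^2)$ uniformly as $t\downarrow0$. By Lemma 1 below, the trial densities then satisfy $q_t=q(1+tA_pg)+O(t^2)$ for a bounded linear operator $A_p$.

**Definition 2 (cost of a trial record).**
$$\kappa(p)=\sup_{g\ne0\text{ a score at }p}\frac{\|A_pg\|_q^2}{\|g\|_p^2}.$$
This is the largest ratio of the Fisher information in a trial record to that in an observational record.

### 3.2 Main theorem

**Theorem 1.** *Let $\beta>d/2$ and $c>0$. The function $\kappa$ is bounded on $\mathcal P(\beta,L)$ and continuous in the uniform norm.*

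*(a) If $\mathcal P\subset\mathcal P(\beta,L)$ and $c\,\sup_{\mathcal P}\kappa<1$, then $\Delta(n,\lfloor cn\rfloor;\mathcal P)\to0$.*

*(b) Let $p\in\mathcal P(\beta,L_0)$ with $L_0<L$, and suppose $c\,\kappa(p)>1$. Then $\liminf_n\Delta(n,\lfloor cn\rfloor;\mathcal P)>0$ for every neighborhood $\mathcal P$ of $p$ in $\mathcal P(\beta,L)$.*

*Thus, for such $p$, the supremum of the rates $c$ attainable on some neighborhood of $p$ is exactly $1/\kappa(p)$.*

**Theorem 2.** *(a) If $\beta<d/2$ and $m=o(n^{2\beta/d})$, then $\Delta(n,m;\mathcal P(\beta,L))\to0$ for every identifiable effect.*

*(b) Let $d\ge2$, and let $G$ be the complete DAG on $Z_1,\dots,Z_{d-1},X,Y$, in this order. Let $Y$ be binary and the other variables continuous. Let the design be uniform or the observational marginal. If $\beta\le d/2$, then for every $c>0$,*
$$\liminf_n\Delta\big(n,\lceil cn^{2\beta/d}\rceil;\mathcal P(\beta,L)\big)>0.$$

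In particular, Theorem 1(a) fails at $\beta=d/2$, however small $c$ is. The next corollary interprets the constant and evaluates it in two cases.

**Corollary 1.** *(a) For bounded nonconstant $\psi$, let $\sigma^2_p(\psi)$ be the semiparametric efficiency bound for estimating $E_q\psi$ from observational data. Then*
$$\kappa(p)=\sup_\psi\ \sigma_p^2(\psi)/\mathrm{Var}_q\psi.$$

*(b) Suppose that $G$ has no bidirected edges, $\mathbf Z=\emptyset$, $\mathbf Y=\mathbf V\setminus\mathbf X$, and the design is fixed. Then*
$$\kappa(p)=\max_{i\notin\mathbf X}\ \big\|\,q_{Pa(i)}/p_{Pa(i)}\big\|_\infty.$$

*(c) In the complete DAG on $\mathbf Z,X,Y$, with either kind of design, $\kappa(p)=\max_{x,\mathbf z}\pi(x)/p(x\mid\mathbf z)$.*

By (a), any sample size that strictly beats the trial's precision for individual means, uniformly over means, is enough to reproduce the entire trial.

### 3.3 Algorithms

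The transformation of Theorem 1 has two phases. A vanishing fraction of the records is set aside for a pilot estimate and for auxiliary queries.

**Algorithm 1: compression phase**

1. Compute a pilot density $p^\circ\in\mathcal P$.
2. Discard a small fraction of the records at random, so that the survivors follow a Bayesian network on a fine grid (Lemmas 3 and 4).
3. Extract independent Poisson counts for each factor of this network (Lemma 5).
4. Convert the counts to a Gaussian vector (Lemma 6).

**Algorithm 2: generation phase**

1. Apply the derivative $A_{p^\circ}$ of the identification formula, restricted to the space of scores. Add noise to make the covariance the identity (Lemma 7 and the proof of Theorem 1).
2. Reverse steps 4, 3 and 2 of Algorithm 1, using the factorization of $q$.

The condition $c\kappa<1$ is used only in the first step of Algorithm 2, where the added noise must have a nonnegative covariance. Every other step loses an arbitrarily small fraction of the sample.

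## 4 Examples and Discussion

**One treatment.** In Corollary 1(c), rejection sampling with a known propensity density keeps a fraction $1/\kappa(p)$ of the records. Theorem 1 attains the same fraction with an unknown propensity. By Theorem 2(b), this is false at low smoothness: the attainable fraction drops to zero.

**Sequential treatments.** Take continuous variables with $Z_t\to X_t$ and $(Z_t,X_t)\to Z_{t+1}$ for $t=1,\dots,k$, and a uniform design. Rejection sampling of whole records keeps a fraction $\prod_t\min p(x_t\mid z_t)$, which is typically exponentially small in $k$. Here $d=3$ for every $k$, and Corollary 1(b) gives
$$\kappa(p)=\max_t\max_{z_t,x_t}\frac{q(z_t)}{p(z_t)\,p(x_t\mid z_t)}\le L^3.$$
So for $\beta>3/2$, complete experimental trajectories can be produced at an asymptotic rate bounded below independently of the horizon.

**Unobserved confounding.** The front-door graph has $d\le3$ and the napkin graph has $d\le4$. Theorem 1 applies to them unchanged. It also exploits any equality constraints of the graph, because $\kappa$ involves only scores of the causal model.

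**Limitations.** The graph is fixed and the statements are asymptotic. The transformation uses $\beta$, $L$ and $\mathcal P$, and we make no claim about its running time. The boundary case $c\kappa=1$ is not treated. The threshold $d/2$ is sharp over all graphs of local dimension $d$, but a particular graph may need less smoothness.

## 5 Conclusion

For positive and sufficiently smooth mechanisms, identifiability allows an observational sample to be turned into a randomized trial, on which any learning algorithm can be run. One trial record costs exactly $\kappa(p)$ observational records. Below smoothness $d/2$, the worst-case scale of the attainable trial size falls from $n$ to $n^{2\beta/d}$. Finding the threshold of each individual graph remains open.

## Appendix A: Proof of Theorems

Constants $C$, and those in $O(\cdot)$, depend only on the setting of Section 2 and on fixed numbers such as $c$. All estimates are uniform over the densities involved. We use four known facts.

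**(K1)** [Tian and Pearl 2002]. Put $Q[R]=E_U\prod_{i\in R}\varphi_i$, so that $Q[\mathbf V]=p$ and $Q[\emptyset]=1$.

- $Q[R]$ depends only on the variables $R\cup Pa(R)$.
- $Q[R]$ is the product of $Q[S]$ over the C-components $S$ of $R$.
- If $i\in R$ has no child in $R$, then $I_iQ[R]=Q[R\setminus i]$.
- For a C-component $S$ of $R$, $Q[S]=\prod_{i\in S}Q[R^{\le i}]/Q[R^{<i}]$. The superscripts restrict the indices, so each term is a marginal of $Q[R]$.

**(K2)** [Shpitser and Pearl 2006a, 2006b]. An identifiable $P(\mathbf y\mid do(\mathbf x),\mathbf z)$ is obtained from $p$ by finitely many products, quotients and marginalizations. The derivations of (K1) and (K2) apply to our positive densities, with integrals in place of sums.

**(K3)** [Komlós et al. 1976]. For $\lambda\ge2$, a Poisson($\lambda$) variable $W$ and a standard normal $\zeta$ can be coupled so that, for all $x>0$,
$$P(|W-\lambda-\sqrt\lambda\,\zeta|>C\log\lambda+x)\le Ce^{-x/C}.$$

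**(K4)** The squared Hellinger distance $H^2=\int(\sqrt f-\sqrt{f'})^2$ is subadditive over products, and $\mathrm{TV}\le H$. In particular, $f'=f(1+O(\eta))$ implies $\mathrm{TV}(f^{\otimes k},f'^{\otimes k})=O(\sqrt k\,\eta)$.

### A.1 Lemmas

A *formula* is an expression built from the marginals $p_{F_i}$ and fixed positive $C^\beta$ functions by products, quotients and the operators $I_i$. By (2) and (K2), $p$, $q$ and all their conditional densities are formulas. We end the formula for $q$ by integrating out all unrecorded coordinates, which does not change its value.

**Lemma 1.** *Let $\Gamma$ be a formula and $p,p^\circ\in\mathcal P(\beta,L)$. Then $\Gamma(p)\ge1/C$ and $\|\Gamma(p)\|_{C^\beta}\le C$. With $\delta=p-p^\circ$,*
$$\Gamma(p)-\Gamma(p^\circ)=\Gamma'_{p^\circ}\delta+O(\|\delta\|_\infty^2)$$
*uniformly, where*
$$\Gamma'_{p^\circ}\delta(v)=\sum_i\sum_{S\subset F_i}\int k_{i,S}(v,w_S)\,\delta_{F_i}(v_{F_i\setminus S},w_S)\,dw_S.\tag{3}$$
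*The kernels are bounded by $C$. They depend only on $p^\circ$, and are Lipschitz in $p^\circ$ for the uniform norm.*

*Proof.* Use induction on the expression. The claims hold for $p_{F_i}$ and for fixed functions. The three operations preserve positive lower bounds and Hölder bounds.

Linearizing a product or quotient multiplies expressions of the form (3) by bounded functions that are Lipschitz in $p^\circ$. The remainder is quadratic.

Finally, apply $I_j$ to a term of (3). If $j\in F_i\setminus S$, the result is a term with $S\cup\{j\}$ in place of $S$. Otherwise only the kernel is integrated. ∎

The operator (3) is bounded on $L^2$ and on $L^\infty$. Taking $\Gamma=q$, we define $A_pg=\Gamma'_p(pg)/q$ on all of $L^2(p)$.

**Lemma 2.** *The closure $T_p$ of the set of scores is a linear subspace of $L^2(p)$. Hence $\kappa(p)=\|A_p|_{T_p}\|^2$. Moreover:*

*(i) For $p,p^\circ\in\mathcal P(\beta,L)$, the distance from $p/p^\circ-1$ to $T_{p^\circ}$ is $O(\|p-p^\circ\|_\infty^2)$.*

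*(ii) If $p\in\mathcal P(\beta,L_0)$ and $L_0<L$, the scores of paths inside $\mathcal P(\beta,L)$ are dense in $T_p$.*

*(iii) The function $\kappa$ is bounded and continuous on $\mathcal P(\beta,L)$.*

*Proof.* **Coordinates.** We adapt Evans and Richardson [2019]. Let $\mathcal R$ be the smallest family of sets that contains $\mathbf V$ and is closed under two operations: taking a C-component, and deleting a vertex with no child in the set. By (K1), $Q[R]$ is a formula for every $R\in\mathcal R$.

Let $S\in\mathcal R$ be nonempty and bidirected-connected. Let $H(S)$ be its vertices with no child in $S$, and put
$$\theta_S=\prod_{i\in H(S)}(1-I_i)\,Q[S]=\sum_{B\subset H(S)}(-1)^{|B|}Q[S\setminus B].\tag{4}$$
This function lies in
$$\Theta_S=\{f\in L^2(\mathcal X_{S\cup Pa(S)}):I_if=0\text{ for all }i\in H(S)\}.$$
Write $\theta=(\theta_S)$ and $\Theta=\bigoplus_S\Theta_S$.

Solve (4) for $Q[S]$, factor disconnected sets by (K1), and use induction on size. This gives $p(v)=\Psi(\theta(v))$ for a fixed polynomial $\Psi$. Define the bounded linear map
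$$J_p\vartheta=p^{-1}\sum_S\partial_S\Psi(\theta(p))\,\vartheta_S,\qquad\vartheta\in\Theta.$$
By Lemma 1 and Taylor's formula,
$$p/p^\circ-1=J_{p^\circ}\big(\theta(p)-\theta(p^\circ)\big)+O(\|p-p^\circ\|_\infty^2).\tag{5}$$
So every score at $p$ lies in the closure of $J_p\Theta$.

**Paths.** We use a parity construction in the spirit of Evans [2018]. Fix a model for $p$ with bound $L_0$, and a set $S$ as above. Regard each domain as a circle or a cyclic group. For $i\in S$, let $a_i(v_i,v_{Pa(i)})$ be a real trigonometric polynomial with $I_ia_i=0$.

Choose a bidirected spanning tree of $S$. For each tree edge $e$, append an independent fair sign $\sigma_e$ to $U_e$. For $i\in S$, replace $\varphi_i$ by
$$\varphi_i+\epsilon_i\,a_i\prod_{\text{tree edges }e\ni i}\sigma_e .$$
Here one chosen vertex has $\epsilon_i=t\epsilon^{1-|S|}$ and the others have $\epsilon_i=\epsilon$. If first $\epsilon$ and then $t$ is small, the new mechanisms satisfy the bound $L$.

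Every nonempty proper subset of $S$ has a tree edge leaving it, whose sign averages to zero. Therefore
$$Q_t[R]=Q[R]+t\,\mathbf 1\{S\subset R\}\,Q[R\setminus S]\prod_{i\in S}a_i .$$
By (4), the velocity of $\theta$ has component $\prod_{i\in S}a_i$ at $S$. Its component at $S'$ vanishes unless $S\subset S'$.

Finitely many such perturbations can be made together, using independent signs. Each contributes either in full, with a factor $t$, or not at all. So their velocities add, and the velocities obtained form a linear space.

**Density.** The products $\prod_{i\in S}a_i$ span a dense subspace of $\Theta_S$. Indeed, the complexification of $\Theta_S$ has an orthonormal basis of characters $\prod_j\chi_j(v_j)$ with $\chi_j\ne1$ for $j\in H(S)$. Distribute the factors among the vertices of $S$ as follows.

- If $j\in H(S)$, give $\chi_j$ to $j$.
- If $j\in Pa(S)\setminus S$, give $\chi_j$ to a child of $j$ in $S$.
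- If $j\in S\setminus H(S)$, give any nontrivial character $\chi'_j$ to $j$, and give $\chi_j/\chi_j'$ to a child of $j$ in $S$.

Each $i$ receives a character of $(v_i,v_{Pa(i)})$ that is annihilated by $I_i$. Expanding into real and imaginary parts proves the claim.

By downward induction on $|S|$, the closure of the velocity space contains every $\Theta_S$. So the velocities are dense in $\Theta$. A path with velocity $\vartheta$ has score $J_p\vartheta$. Thus $T_p$ is the closure of $J_p\Theta$. This proves linearity and (ii), and (5) gives (i).

**Continuity.** Lemma 1, applied to the terms of (4), gives $\|\vartheta\|\le C\|J_p\vartheta\|_p$ for velocities, and hence for all $\vartheta\in\Theta$. Now
$$\kappa(p)=\sup_{\|\vartheta\|=1}\|A_pJ_p\vartheta\|_q^2\big/\|J_p\vartheta\|_p^2 .$$
Numerator and denominator are bounded and Lipschitz in $p$, uniformly in $\vartheta$. The denominator is bounded below. This proves (iii). ∎

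**Cells.** For $1/h$ an integer, a *cell* of side $h$ is a product of grid intervals of length $h$ in the continuous coordinates and single values in the finite ones. Let $\Pi$ be the orthogonal projection, in unweighted $L^2$, onto functions that are polynomials of degree less than $\beta$ on each cell. Write $\Pi u(v)$ as the average of $\Pi(v,x)u(x)$ over $x$ in the cell of $v$.

By scaling, $|\Pi(v,x)|\le C$, and $\Pi(v,x)$ is $C/h$-Lipschitz in $v$ on the cell. Taylor's formula gives $\|\Pi u-u\|_\infty\le Ch^\beta\|u\|_{C^\beta}$.

**The pilot.** Put
$$r=C(\log^2n/n)^{\beta/(2\beta+d)}.$$
Use at least $\lfloor n/\log n\rfloor$ records to form the projection estimators of the $p_{F_i}$, on cells of side of order $r^{1/\beta}$. By Bernstein's inequality and a union bound, their uniform errors are $O(r)$ with probability $1-o(1)$.

Select from a countable dense subset of $\mathcal P$ a density $p^\circ$ whose marginals fit these estimates within twice that error bound. By (2), and after enlarging the constant in $r$, we have $\|p-p^\circ\|_\infty\le r$ with probability $1-o(1)$. From now on we condition on such a pilot, and write
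$$\eta=r^2+h^\beta .$$

**Lemma 3 (pointwise queries).** *For each formula $\Gamma$ and each $x\in\mathcal X_{\mathbf V}$ there is a law on $[-C,C]$ with mean*
$$\Gamma(p)(x)-\Gamma(p^\circ)(x)+O(\eta),$$
*such that the following holds. Let $k$ i.i.d. points have a bounded density, and let each be queried independently with probability $\tau$. Suppose $n_1h^d\ge C$ and $Ck\tau\le n_1$. Then conditionally independent answers with these laws can be computed from an independent block of $n_1$ observational records, except on an event of probability at most*
$$Ch^{-d}(Ck\tau/n_1)^{n_1h^d/C}+e^{-n_1/6}.\tag{6}$$

*Proof.* Let $K_i\le Ch^{-d}$ be the number of cells of $\mathcal X_{F_i}$. Suppose first that for each $i$ we have infinitely many independent Poisson processes with intensity $K_ip_{F_i}$.

To answer a query at $x$, choose one of the $C_0$ pairs $(i,S)$ in (3) uniformly. Draw $w_S$ uniformly and put $y=(x_{F_i\setminus S},w_S)$. Inspect the cell of $y$ in the first process for $i$ in which that cell is still unused.

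Let $\mu$ and $\mu^\circ$ be the averages of $p_{F_i}$ and $p^\circ_{F_i}$ over this cell. Set
$$W=\begin{cases}\Pi(y,\xi)&\text{if the cell contains exactly one point }\xi,\\-p^\circ_{F_i}(y)&\text{if it is empty},\\0&\text{otherwise.}\end{cases}$$
Then $W$ is bounded, and given $i$ and $y$,
$$E[e^{\mu^\circ}W]=e^{\mu^\circ-\mu}\big(\Pi p_{F_i}(y)-p^\circ_{F_i}(y)\big)=(p-p^\circ)_{F_i}(y)+O(\eta).$$
Return $C_0\,k_{i,S}(x,w_S)\,e^{\mu^\circ}W$. Lemma 1 gives the stated mean. Different queries use independent pieces of the processes.

The block supplies $s_i=\lfloor n_1/(2NK_i)\rfloor$ processes for each $i$, unless a Poisson variable of mean at most $n_1/2$ exceeds $n_1$. That has probability at most $e^{-n_1/6}$.

The number of visits to a given cell is binomial with mean at most $Ck\tau/K_i$. It exceeds $s_i$ with probability at most $(eCk\tau/(K_is_i))^{s_i}$. Since $s_i\ge n_1/(4NK_i)\ge n_1h^d/C$, a union bound gives (6). ∎

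**Four experiments.** In Lemmas 4–7 assume $\beta>d/2$. Put $M=\lceil\log^2n\rceil$ and choose $h$ so that
$$(h/M)^d\asymp\log^9n/n .$$
Then $n\eta^2\log^bn\to0$ for every fixed $b$. Cells of side $h$ are *coarse* and cells of side $h/M$ are *fine*. A bar denotes averaging over fine cells.

Let $f$ stand for $p$ or $q$, and $f^\circ$ for its value at the pilot. Write its factorization as $f=\prod_jf_j$, where $f_j$ is the conditional density of variable $j$. In both cases we denote the arguments of $f_j$ by $F_j$. Define
$$f^\sharp=\prod_j\bar f_j,\qquad u_j=f_j-f_j^\circ,\qquad\gamma_j=\bar u_j/\bar f_j^\circ .$$
Each $\bar f_j$ is a conditional density, so $f^\sharp$ is a density. By Lemma 1, $\|u_j\|_\infty=O(r)$ and $\|u_j\|_{C^\beta}=O(1)$.

Let $\nu_j(\omega)$ be the probability under $f^{\circ\sharp}$ of a fine cell $\omega\subset\mathcal X_{F_j}$. Then $n\nu_j(\omega)\ge\log^9n/C$. Consider the following observations.

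- $\mathsf S_f(t)$: $\lfloor t\rfloor$ independent draws from $f$.
- $\mathsf S^\sharp_f(t)$: $\lfloor t\rfloor$ independent draws from $f^\sharp$.
- $\mathsf N_f(t)$: independent Poisson counts with means $t\nu_j(\omega)(1+\gamma_j(\omega))$, one for each $(j,\omega)$.
- $\mathsf G_f(t)$: independent normal variables with means $\sqrt{t\nu_j(\omega)}\,\gamma_j(\omega)$ and variance one.

Call two of these *interchangeable* if, for all constants $0<c_2<c_1$, either one at $t=c_1n$ can be converted into the other at $t=c_2n$ with total variation error $o(1)$. A conversion may use $p^\circ$ and at most $N$ fresh blocks of $n_1=\lfloor n/\log n\rfloor$ observational records.

**Lemma 4.** *$\mathsf S_f$ and $\mathsf S_f^\sharp$ are interchangeable.*

*Proof.* The known ratio $\rho=f^{\circ\sharp}/f^\circ$ is uniformly $1+o(1)$, and
$$f^\sharp/f=\rho\,(1+\ell+O(r^2)),\qquad\ell=\sum_j\big(\bar u_j/\bar f_j^\circ-u_j/f_j^\circ\big).$$
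Replacing $u_j$ by $\Pi u_j$ changes $\ell$ by $O(h^\beta)$. Hence, for $x$ uniform in the coarse cell of $v$,
$$\ell(v)=\sum_jE_x[b_j(v,x)u_j(x)]+O(h^\beta),\qquad b_j(v,x)=\frac{\overline{\Pi(\cdot,x)}(v)}{\bar f_j^\circ(v)}-\frac{\Pi(v,x)}{f_j^\circ(v)}.$$
Here the $j$th kernel acts on $\mathcal X_{F_j}$. On a fine cell, $\Pi(\cdot,x)$ varies by $O(1/M)$, and $f_j^\circ$ varies by $O(h^{\min(\beta,1)})=O(1/M)$. So $|b_j|\le C/M$. This smallness lets us correct every record while querying only a few.

Fix a small $\epsilon>0$ and put $\tau=C_1/(\epsilon M)$. For each record $v$, independently and with probability $\tau$, do the following. Draw $x$ as above, filling any unrecorded coordinates uniformly. Query each formula $f_j$ at $x$, using its own block, and call the answer $W_j$. Put $\hat\ell=\tau^{-1}\sum_jb_j(v,x)W_j$. For the other records put $\hat\ell=0$.

For large $C_1$ we have $|\hat\ell|\le\epsilon/2$, and $E[\hat\ell\mid v]=\ell(v)+O(\eta)$. The failure probability (6) is $o(1)$, because $n\tau/n_1=O(1/\log n)$ and $n_1h^d\ge\log^8n$ for large $n$.

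Keep $v$ with probability $(1-\epsilon)\rho(v)(1+\hat\ell)$, which lies in $[0,1]$ for large $n$. The kept records are i.i.d. with density $f^\sharp(1+O(\eta))$. With probability $1-o(1)$ they make up a fraction at least $1-2\epsilon$. Now apply (K4).

For the reverse conversion, keep $v$ with probability $(1-\epsilon)\rho(v)^{-1}(1-\hat\ell)$. ∎

**Lemma 5.** *$\mathsf S_f^\sharp$ and $\mathsf N_f$ are interchangeable.*

*Proof.* We use the standard stack representation, as in the replay method of Mandel et al. [2016]. For each $j$ and each fine cell $b$ of $\mathcal X_{F_j\setminus j}$, take an independent infinite stack. Its entries are i.i.d. fine cells of $\mathcal X_j$, drawn according to $\bar f_j(\cdot\mid b)$.

Generate records one coordinate at a time, always reading the next unused entry of the relevant stack. Place each coordinate uniformly in its cell. The records are i.i.d. from $f^\sharp$.

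Let $\nu(b)$ be the probability of $b$ under $f^{\circ\sharp}$. The number of entries that $k$ records read from stack $(j,b)$ is binomial with mean $k\nu(b)(1+O(r))$.

Independently, cut each stack at a Poisson($t\nu(b)$) depth, and tabulate the entries above the cut. The resulting table has exactly the law $\mathsf N_f(t)$. Conversely, the table generates these entries by a uniformly random ordering.

There are $O(n)$ stacks, and $n\nu(b)\ge\log^9n/C$. So Chernoff bounds give both of the following with probability $1-o(1)$.

- If $k=\lfloor c_1n\rfloor$ and $t=c_2n$, the records reveal every entry above the cuts.
- If $t=c_1n$ and $k=\lfloor c_2n\rfloor$, the entries above the cuts suffice to generate the records. ∎

**Lemma 6.** *$\mathsf N_f$ and $\mathsf G_f$ are interchangeable.*

*Proof.* Put $\alpha=\sqrt{c_2/c_1}<1$. A Poisson count is equivalent, by thinning and summing, to any number of i.i.d. Poisson pieces with the same total mean. Likewise, $N(\mu,1)$ is equivalent to $k$ independent copies of $N(\mu/\sqrt k,1)$.

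Split corresponding coordinates into equally many pieces, so that each Poisson piece has mean $\lambda\in[\log^8n,2\log^8n]$ when $\gamma=0$. There are $O(n)$ pieces. Consider the two families
$$\text{Poisson}(\lambda+s\sqrt\lambda)\qquad\text{and}\qquad N(s,1).$$
We must convert either family at $s$ into the other at $\alpha s$, where $|s|\le Cr\log^4n$. By (K4), an error $H^2\le C(s^4+n^{-4})$ per piece is enough.

Let $\xi$ and $\zeta$ be the standardized source and target variables. All expectations below are at $s=0$. Both variables have fourth moment at most $4$.

In both families the likelihood ratio has second moment $e^{s^2}$, and its covariance with the standardized variable is $s$. So the source and target likelihood ratios are
$$1+s\xi+R,\qquad 1+\alpha s\zeta+R',\qquad ER^2,\ ER'^2\le e^{s^2}-1-s^2\le s^4 .$$

We now construct a coupling that matches the linear terms. By (K3), there is a coupling under which $\mathcal E=\{|\xi-\zeta|\le\lambda^{-1/4}\}$ has probability at least $1-n^{-8}$. Write
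$$E[\xi\mid\zeta]=\zeta+e_0(\zeta)+e_1(\zeta),$$
where $e_0$ and $e_1$ are the centered contributions of $\xi-\zeta$ on $\mathcal E$ and on its complement. Then $|e_0|\le2\lambda^{-1/4}$ and $\|e_1\|_2\le Cn^{-2}$.

Put $\psi(\xi)=(\operatorname{sgn}\xi-E\operatorname{sgn}\xi)/E|\xi|$. The moment bounds give $E|\xi|\ge1/2$. Thus $|\psi|\le4$, $E\psi=0$ and $E[\xi\psi]=1$. For large $n$,
$$1-\tfrac{\alpha}{1-\alpha}\,\psi(\xi)\,e_0(\zeta)$$
is the density of a second coupling with respect to the product of the marginals. Mix the two couplings with weights $\alpha$ and $1-\alpha$. Under the mixture,
$$E[\xi\mid\zeta]=\alpha\zeta+\alpha e_1(\zeta).$$

Convert by drawing $\zeta$ from its conditional law given $\xi$ under the mixture. The output has likelihood ratio $a=E[1+s\xi+R\mid\zeta]$. The desired one is $b=1+\alpha s\zeta+R'$. Hence $\|a-b\|_2\le C(s^2+n^{-2})$.

Markov's inequality gives $P(b<1/2)\le Cs^4$. Use $(\sqrt a-\sqrt b)^2\le2(a-b)^2$ where $b\ge1/2$, and $(\sqrt a-\sqrt b)^2\le|a-b|$ elsewhere. Then
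$$H^2\le2\|a-b\|_2^2+Cs^2\|a-b\|_2\le C(s^4+n^{-4}).\qquad∎$$

Give the arrays $\gamma=(\gamma_j(\omega))$ the Euclidean norm $\|\gamma\|^2=\sum_{j,\omega}\nu_j(\omega)\gamma_j(\omega)^2$. Then $\mathsf G_f(t)$ is a Gaussian vector with identity covariance and mean $\sqrt t\,\gamma^f$, where $\gamma^f$ is the array defined above.

**Lemma 7.** *There are linear maps $\mathcal D_f$, from $L^2(f^\circ)$ to arrays, and $\mathcal B_f$, from arrays to $L^2(f^\circ)$, with these properties. They depend only on $p^\circ$, they have norm at most $1+o(1)$, and*
$$\|\mathcal D_f(f/f^\circ-1)-\gamma^f\|+\|\mathcal B_f\gamma^f-(f/f^\circ-1)\|_{f^\circ}=O(\eta).$$

*Proof.* Let $\mathcal H_j\subset L^2(f^\circ)$ consist of the functions of $v_{F_j}$ with conditional mean zero given $v_{F_j\setminus j}$. By the factorization, these spaces are mutually orthogonal. Let $P_j$ be the projection onto $\mathcal H_j$. We have $g_j=u_j/f_j^\circ\in\mathcal H_j$ and
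$$f/f^\circ-1=\sum_jg_j+O(r^2).$$

Let $\mathcal A$ denote averaging over fine cells. On unweighted $L^2$ of a coarse cell, $\|(1-\mathcal A)\Pi\|\le C/M$. So $\Pi\mathcal A\Pi$ is invertible on the range of $\Pi$. The map $\mathcal L=(\Pi\mathcal A\Pi)^{-1}\Pi$ has norm $1+o(1)$ and satisfies $\mathcal L\mathcal A\Pi=\Pi$. It follows that $\|\mathcal L\bar u_j-u_j\|_2=O(h^\beta)$. Define
$$(\mathcal D_fg)_j=\frac{\mathcal A(f_j^\circ P_jg)}{\bar f_j^\circ},\qquad\mathcal B_f\gamma=\sum_jP_j\frac{\mathcal L(\bar f_j^\circ\gamma_j)}{f_j^\circ}.$$

The operators $\mathcal A$ and $\mathcal L$ act within coarse cells. On each such cell, $f^\circ_j$ and $\bar f_j^\circ$ equal a common constant up to a factor $1+o(1)$. The same holds for the marginals of $f^\circ$ and $f^{\circ\sharp}$ on $\mathcal X_{F_j}$. Together with orthogonality, this gives both norm bounds.

Finally, $\mathcal D_f\sum_jg_j=\gamma^f$ and $\mathcal B_f\gamma^f=\sum_jg_j+O(h^\beta)$ in $L^2$. ∎

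### A.2 Proof of Theorem 1

Boundedness and continuity of $\kappa$ are Lemma 2(iii).

**(a)** Choose $c_1<1$ and $c_2>c$ with $c_2\sup_{\mathcal P}\kappa<c_1$. The pilot and the auxiliary blocks use $o(n)$ records. By Lemmas 4–6, the remaining records can be converted into $\mathsf G_p(c_1n)$.

Let $P_T$ be the orthogonal projection onto $T_{p^\circ}$, and put
$$\Lambda=\mathcal D_q\,A_{p^\circ}\,P_T\,\mathcal B_p .$$
By Lemmas 2 and 7, $\|\Lambda\|^2\le\kappa(p^\circ)+o(1)$. Since $p^\circ\in\mathcal P$, this is less than $c_1/c_2$ for large $n$.

Put $g=p/p^\circ-1$. Each of the following holds up to $O(\eta)$ in norm:

- $\mathcal B_p\gamma^p=g$, by Lemma 7;
- $P_Tg=g$, by Lemma 2(i);
- $A_{p^\circ}g=q/q^\circ-1$, by Lemma 1;
- $\mathcal D_q(q/q^\circ-1)=\gamma^q$, by Lemma 7.

All four maps are bounded, so $\|\Lambda\gamma^p-\gamma^q\|=O(\eta)$.

Apply $\sqrt{c_2/c_1}\,\Lambda$ to the Gaussian vector. Add independent centered Gaussian noise with covariance $\mathrm{Id}-(c_2/c_1)\Lambda\Lambda^*$, which is nonnegative. The result has identity covariance and mean $\sqrt{c_2n}\,\Lambda\gamma^p$. Its total variation distance from $\mathsf G_q(c_2n)$ is $O(\sqrt n\,\eta)=o(1)$.

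Lemmas 6, 5 and 4 convert $\mathsf G_q(c_2n)$ into $\mathsf S_q(cn)$. Each conversion uses fresh blocks, and randomized maps do not increase total variation. So the finitely many errors add to $o(1)$.

**(b)** By Lemma 2(ii), some path $p_t$ in $\mathcal P(\beta,L)$ has a score $g$ with $c\|A_pg\|_q^2>\|g\|_p^2$. Put $t=n^{-1/2}$ and $m=\lfloor cn\rfloor$. Then $p_t\in\mathcal P$ for large $n$.

Let $\Phi$ be the standard normal distribution function. Local asymptotic normality [van der Vaart 1998, Theorem 7.2] gives
$$\mathrm{TV}(p^{\otimes n},p_t^{\otimes n})\to2\Phi(\|g\|_p/2)-1,\qquad\mathrm{TV}(q^{\otimes m},q_t^{\otimes m})\to2\Phi(\sqrt c\,\|A_pg\|_q/2)-1 .$$
The second distance is at most the first plus $2\Delta$. Its limit is strictly larger, so $\liminf\Delta>0$. ∎

### A.3 Proof of Theorem 2

**(a)** Query the formula $q$ at a point $v$, filling unrecorded coordinates uniformly. The answer divided by $q^\circ(v)$ is bounded by a constant $C_1$ that does not depend on $h$. Random rounding turns it into a sign with mean
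$$\mu=\big(q(v)/q^\circ(v)-1\big)/C_1+O(\eta).$$
For odd $l$, the majority of $l$ independent such signs has mean $b_l\mu+O(\mu^2)$, where
$$b_l=l\,2^{1-l}\binom{l-1}{(l-1)/2}\longrightarrow\infty .$$
Fix $l$ with $b_l\ge C_1$.

Split the data into $l+1$ blocks of size $n_1=\lfloor n/(l+1)\rfloor$, and use one for the pilot. Choose $h$ so that $n_1h^d$ tends to a large constant $B$. Since $\beta<d/2$, we have $r^2=o(n^{-\beta/d})$. So both $\eta$ and $\mu^2$ are $O(n^{-\beta/d})$.

Draw $k=\lceil n^{2\beta/d}\rceil$ proposals from $q^\circ$. For each proposal, obtain one sign from each of the other $l$ blocks. Because $k/n_1$ decays as a power of $n$, the failure probability (6) is $o(1)$ when $B$ is large enough.

Keep a proposal with probability $(1+C_1\cdot\text{majority}/b_l)/2$. Given $v$, the probability of keeping it is $q(v)/(2q^\circ(v))+O(n^{-\beta/d})$. So the kept proposals are i.i.d. with density $q(1+O(n^{-\beta/d}))$. With probability $1-o(1)$ there are at least $m$ of them. By (K4), the error is $O(\sqrt m\,n^{-\beta/d})+o(1)=o(1)$.

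**(b)** We construct local effects for which favorable evidence comes only from the absence of records, and is therefore weak.

*The models.* Write $w=(\mathbf z,x)\in[0,1]^d$ and $m=\lceil cn^{2\beta/d}\rceil$. Let $\phi:[0,1]^d\to[0,1]$ be smooth, nonzero and compactly supported in the interior. Put $\iota=\int\phi^2$ and $J=8/\iota$.

Divide the cube into $K=h^{-d}$ cells, with $Jn\le K\le2Jn$. Give the cells independent fair signs $\sigma_\omega$. On cell $\omega$, let $b(w)$ be $\sigma_\omega$ times the rescaled copy of $\phi$. With $a=a_0h^\beta$, put
$$f_\sigma(w,y)=1-a\,b(w)\,\mathbf 1\{y=0\},\qquad p_\sigma=f_\sigma\Big/\!\int f_\sigma .$$
All conditional densities of $p_\sigma$ are $1+O(a_0)$ in $C^\beta$. So $p_\sigma\in\mathcal P(\beta,L)$ for a small fixed $a_0$. Note that $m=O(K)$, and that $\sqrt m\,a$ is bounded away from zero and infinity.

*The test.* For a list $(W_l,Y_l)_{l\le m}$, let $m_\omega$ be the number of $W_l$ in cell $\omega$. For constants $B$ and $R$, define
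$$S=m^{-1/2}\sum_lb(W_l)Y_l,\qquad\mathcal E=\Big\{\sum_\omega m_\omega^2\le Bm\Big\},\qquad\psi=\mathbf 1_{\mathcal E}\,[S]_R .$$
Here $[\cdot]_R$ truncates to $[-R,R]$. We use the bound $|[s]_R-s|\le s^2/R$.

*Transformed data.* Give the transformation a Poisson process with intensity $2nf_\sigma$. With probability $1-o(1)$ this provides $n$ i.i.d. records from $p_\sigma$. So it suffices to prove the lower bound for this input.

Given the process, the signs are independent. Each point with $y=0$ in cell $\omega$ multiplies the odds of $\sigma_\omega=1$ by at most one. Points with $y=1$ leave the odds unchanged. The remaining exponential factor is at most $e^{2na/K}$. Therefore, for every realization,
$$E[\sigma_\omega\mid\text{process}]\le\tanh(na/K)\le a/J .$$

Conditioning also on the output does not change this posterior. The statistic $S$ is a combination of the signs with coefficients in $[0,m_\omega/\sqrt m]$. So its conditional mean is at most $\sqrt m\,a/J$, and on $\mathcal E$ its conditional variance is at most $B$. Truncation is increasing and 1-Lipschitz. Hence
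$$E\psi\le\sqrt m\,a\,\iota/8+B/R.\tag{7}$$

*Trial data.* Given $\sigma$,
$$q_\sigma(Y=1\mid w)=\frac1{2-ab(w)}=\frac12+\frac{ab(w)}4+O(a^2).$$
The density of $W$ is $p_\sigma(\mathbf z)\pi(x)=1+O(a)$.

Each of $\int b\,dx$, $\int b\,d\mathbf z$ and $\int b\,dw$ averages at least $1/h$ independent signs with weights in $[0,1]$. So each has second moment at most $h$. It follows that the density of $W$ has expected $L^1$ distance $O(a\sqrt h)$ from $1$. Thus
$$E[b(W)Y\mid\sigma]=\tfrac12\int b+\tfrac14a\iota+e_\sigma,\qquad|e_\sigma|\le Ca,\quad E|e_\sigma|=o(a).$$
Since $E\int b=0$ and $E(\int b)^2\le1/K$, we obtain
$$ES=\sqrt m\,a\,(\iota/4+o(1)),\qquad ES^2\le1+C(m/K+ma^2)\le C .$$
Also $E\sum_\omega m_\omega^2\le m+Cm^2/K\le Cm$, so $P(\mathcal E^c)\le C/B$. By Cauchy–Schwarz,
$$E\psi\ge\sqrt m\,a\,(\iota/4+o(1))-C/\sqrt B-C/R.\tag{8}$$

Choose $B$ large, and then $R$ large. The right side of (8) then exceeds that of (7) by a positive constant for large $n$. Since $|\psi|\le R$, the total variation error, averaged over $\sigma$, is bounded away from zero for every transformation. ∎

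### A.4 Proof of Corollary 1

**(a)** Along a score $g$, the derivative of $E_q\psi$ is $\langle\psi-E_q\psi,A_pg\rangle_q$. By definition, the efficiency bound is the supremum of its square over unit vectors $g\in T_p$. The function $A_pg$ has mean zero under $q$, and bounded functions are dense in $L^2(q)$. Taking the supremum over $\psi$ of variance one therefore gives $\|A_p|_{T_p}\|^2$.

**(b)** Here $T_p=\bigoplus_i\mathcal H_i$, where $\mathcal H_i$ consists of the functions of $(v_i,v_{Pa(i)})$ with conditional mean zero given the parents. Indeed, the factors of $p$ can be perturbed separately, and $C^\beta$ functions are dense in each $\mathcal H_i$.

We have $A_p\sum_ig_i=\sum_{i\notin\mathbf X}g_i$. The summands are orthogonal under $q$, and for $i\notin\mathbf X$,
$$\|g_i\|_q^2=E_p\big[g_i^2\;q_{Pa(i)}/p_{Pa(i)}\big].$$
This gives the upper bound. Concentrating one $g_i$ near a maximizer of the ratio gives equality.

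**(c)** For a fixed design this follows from (b). For $\pi(x)=p(x)$, put $w=\max p(x)/p(x\mid\mathbf z)\ge1$.

Split a score as $g_0(x,\mathbf z)+g_Y$, with $g_Y\in\mathcal H_Y$. Let $P_X$ and $P_{\mathbf Z}$ be the conditional expectations on centered functions. Then
$$A_pg=P_Xg_0+P_{\mathbf Z}g_0+g_Y,$$
and the three terms are orthogonal under $q$. Hence $\kappa(p)=\max\{\|P_X+P_{\mathbf Z}\|,\,w\}$.

The law of $(X,\mathbf Z)$ is a mixture of the product of its marginals, with weight $1/w$, and another law with the same marginals. So $\|P_XP_{\mathbf Z}\|\le1-1/w$. Therefore
$$\|P_X+P_{\mathbf Z}\|\le1+\|P_XP_{\mathbf Z}\|\le2-1/w\le w,$$
and $\kappa(p)=w$. ∎
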